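# On Contraction of Sequential Offset Rademacher Complexity: An $n^{1/4+o(1)}$ Price for Convex Symmetric Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Composing a function class with a Lipschitz map does not increase its Rademacher complexity. Under suitable assumptions, the same holds up to logarithmic factors for the sequential complexity, which governs online learning, and for the offset complexity, which governs regression. Block, Rakhlin and Sellke (2026) left open what happens when the two are combined. We show that the price becomes polynomial, and we determine its exponent. For the uncentered sequential offset complexity, maximized over trees of depth $n$ and with a fixed offset parameter, the optimal contraction factor over convex symmetric classes of $[-1,1]$-valued functions lies between constant multiples of $n^{1/4}/\log^2 n$ and $n^{1/4}\log^3 n$. The lower bound uses a shifted ReLU and a Donsker class depending on $n$. It follows that, for such classes, online square-loss regret can exceed the offset complexity at every fixed center by a factor $n^{1/4-o(1)}$. We also construct a regression model in which least squares tolerates an adaptive design or a Lipschitz link, but slows down polynomially under both.

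## 1. Introduction

Many statistical models are built by passing a simple class $\mathcal F$ through a Lipschitz map $\ell$, such as a link or an activation. With independent data, the contraction lemma of Ledoux & Talagrand (1991) reduces the analysis of $\ell\circ\mathcal F$ to that of $\mathcal F$.

Two refinements of Rademacher complexity retain an approximate form of this property. The *sequential* complexity lets each covariate depend on earlier noise, and its worst-case version contracts up to $O(\log^{3/2}n)$ (Rakhlin et al., 2015). The *offset* complexity subtracts a quadratic penalty in order to capture fast rates. It contracts up to a polylogarithmic factor for convex, symmetric, Donsker classes and suitable offsets (Block et al., 2026).

Regression on adaptively collected data calls for both refinements at once. Block et al. (2026) observe that their $\Omega(\log n)$ lower bound carries over to this setting, and they leave upper bounds open. We therefore ask:

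> *For convex symmetric classes, is the price of contraction still polylogarithmic when the complexity is both sequential and offset?*

It is not. For the uncentered, worst-case complexity defined in (1) below, with bounded classes and a fixed offset parameter, the price is $n^{1/4}$ up to logarithmic factors.

The reason is that a class can hide a rich signal underneath a large, slowly moving mask. The mask is predictable from the past, so an online learner can subtract it and a Lipschitz map can remove it. But no single member of the class can cancel it, so the quadratic penalty prevents the offset complexity from seeing the signal. The exponent $1/4$ measures how well such a mask can be built inside a convex symmetric class.

Section 1.1 fixes notation and Section 1.2 reviews earlier work. Section 2 states the results. Sections 3 and 4 prove the lower and upper bounds, with supporting lemmas proved in the appendices.

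### 1.1. Preliminaries on Sequential Offset Complexity

Let $\epsilon_1,\dots,\epsilon_n$ be independent Rademacher signs. A *tree* is a sequence $\mathbf z=(z_t)_{t\le n}$ in which $z_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. For a class $\mathcal F$ of real functions on a set $\mathcal X$, define

$$
\mathcal O_n^\eta(\mathcal F,\mathbf z)=\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\big[\epsilon_tf(z_t)-\eta f(z_t)^2\big],\qquad
\mathcal O_n^\eta(\mathcal F)=\sup_{\mathbf z}\mathcal O_n^\eta(\mathcal F,\mathbf z).\tag{1}
$$

This is the offset complexity of Block et al. (2026) with a tree in place of a fixed sample, and without division by $n$. We call it *uncentered*, because Rakhlin & Sridharan (2014) also subtract a real-valued centering tree $\mu_t$ from $f(z_t)$ and maximize over it.

Throughout, $\eta>0$ is fixed, $n\ge3$, and $L=\log n$. Constants in $\lesssim$ depend only on $\eta$. If $\mathcal F$ is convex and symmetric, replacing $f$ by $(\eta'/\eta)f$ gives

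$$
\mathcal O_n^{\eta}(\mathcal F)\le\mathcal O_n^{\eta'}(\mathcal F)\le(\eta/\eta')\,\mathcal O_n^\eta(\mathcal F)\qquad(0<\eta'\le\eta).\tag{2}
$$

We also use Khintchine's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_r|\ge\sqrt{r/2}$.

The **sequential fat-shattering dimension** $\mathrm{fat}_\delta(\mathcal F)$ is the largest depth of a tree $\mathbf z$ for which there is a real tree $\mathbf s$ with the following property: for every path $\epsilon$, some $f\in\mathcal F$ satisfies $\epsilon_t(f(z_t)-s_t)\ge\delta/2$ for all $t$.

A set $V$ of real trees is an **$\alpha$-cover** of a family $\mathcal A$ of real trees if, for every $\mathbf a\in\mathcal A$ and every path, some $\mathbf v\in V$ satisfies $\max_t|a_t-v_t|\le\alpha$ on that path. For $[-1,1]$-valued $\mathcal F$, $\alpha\le1$ and any tree $\mathbf z$ of depth $n$, the family $\{f(\mathbf z):f\in\mathcal F\}$ has an $\alpha$-cover $V$ with

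$$
\log|V|\le\mathrm{fat}_\alpha(\mathcal F)\log(2en/\alpha)\tag{3}
$$

(Rakhlin et al., 2015). The next lemma is a version of the chaining bound of Rakhlin & Sridharan (2014), proved in Appendix C.

**Lemma 1.1.** *Let $\alpha_j=2^{-j}\alpha_0$. If $\mathcal A$ has an $\alpha_j$-cover of size at most $e^{H_j}$ for each $0\le j\le J$, then*

$$
\mathbb E\sup_{\mathbf a\in\mathcal A}\sum_{t=1}^n[\epsilon_ta_t-\eta a_t^2]\lesssim H_0+n\alpha_0^2+\sum_{j=1}^J\alpha_j\sqrt{n(H_{j-1}+H_j)}+n\alpha_J .
$$

### 1.2. Related Work

**Contraction.** Besides the results above, Block et al. (2021) prove horizon-free sequential contraction under growth assumptions on $\mathrm{fat}_\delta$, and Block et al. (2026) study sequential contraction on a fixed tree. For (1), the best lower bound we know of is the logarithmic one in their Theorem 2.6. For an upper bound, one can discard the offset and apply worst-case sequential contraction. For bounded convex symmetric classes with $\mathcal O_n^\eta(\mathcal F)\ge1$, this gives a factor $O(\sqrt n\log^{3/2}n)$. We improve both bounds polynomially.

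**Offset Complexity.** Rakhlin & Sridharan (2014) bound online regret above and below by centered offset complexities. Liang et al. (2015) develop the theory for independent data. Jia et al. (2025) give lower bounds on centered offset complexities in terms of a gapped shattering dimension. Those lower bounds choose the centering tree freely, which is not possible in (1).

**Techniques.** Lemma 4.2 uses the "good sets" of Malliaris & Shelah (2014). Real-valued versions appear in Chavarria et al. (2021) and Conant & Terry (2026). Repeating queries in blocks, and describing a cover by a short list of corrections, follow Ben-David et al. (2009). Driving a martingale by a choice between two independent successors is the usual sequential symmetrization. Splitting a martingale into windows is in the spirit of Pisier (1975).

## 2. Main Results

### 2.1. The Optimal Contraction Factor

Our first result rules out polylogarithmic contraction, even for classes of small metric entropy.

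**Theorem 2.1.** *For all sufficiently large $n$, there is a convex symmetric class $\mathcal F$ of $[-1,1]$-valued functions on a finite set such that*

$$
\mathcal O_n^\eta(\mathcal F)\lesssim\sqrt n\,\log^2n,\qquad\mathcal O_n^\eta(\ell\circ\mathcal F)\gtrsim n^{3/4},
$$

*both for $\ell(u)=(u-\frac12)_+$ and for $\ell(u)=u-\frac12$. The class depends on $n$ but not on $\eta$. For a universal constant $C$, its covering numbers satisfy*

$$
\log\mathcal N(\mathcal F,L_2(\rho),\alpha)\le C/\alpha\quad\text{for every probability measure }\rho\text{ and every }\alpha>0.\tag{4}
$$

By (4), the class is Donsker. The offset contraction theorem of Block et al. (2026) takes an offset parameter of order at most $1/\sqrt{\log n}$. By (2), passing to an offset of that order costs our lower bound only a factor $O(\sqrt{\log n})$.

Since $\mathcal O_n^\eta(\mathcal F,\mathbf z)\le\mathcal O_n^\eta(\mathcal F)$, the theorem also rules out polylogarithmic contraction on a fixed tree. For the worst-case complexity, the exponent $1/4$ is optimal, and no entropy assumption is needed.

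**Theorem 2.2.** *Let $\mathcal F$ be a convex symmetric class of $[-1,1]$-valued functions and let $\ell$ be $1$-Lipschitz. Then*

$$
\mathcal O_n^\eta(\ell\circ\mathcal F)\lesssim n^{1/4}\log^3(n)\cdot\mathcal O_n^\eta(\mathcal F).
$$

*The bound remains true if, in round $t$, $\ell$ is replaced by a $1$-Lipschitz map $\ell_t$ depending on $\epsilon_1,\dots,\epsilon_{t-1}$.*

### 2.2. Consequences for Regression

Let $V_n(\mathcal F)$ be the minimax cumulative regret of online square-loss regression with responses in $[-2,2]$. Lemma 4 of Rakhlin & Sridharan (2014) gives

$$
2\,\mathcal O_n^{1/2}(\mathcal F-\tfrac12)\le V_n(\mathcal F)\le\sup_{\mathbf z,\boldsymbol\mu}\mathbb E\sup_{f\in\mathcal F}\sum_t\big[8\epsilon_t(f(z_t)-\mu_t)-(f(z_t)-\mu_t)^2\big].
$$

Our theorems determine the cost of dropping the centering tree.

**Corollary 2.3.** *Every convex symmetric class of $[-1,1]$-valued functions satisfies $V_n(\mathcal F)\lesssim n^{1/4}\log^3(n)\,\mathcal O_n^\eta(\mathcal F)$. For large $n$, the class of Theorem 2.1 satisfies*

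$$
V_n(\mathcal F)\gtrsim n^{3/4},\qquad\sup_{f^*\in\mathcal F}\mathcal O_n^\eta(\mathcal F-f^*)\lesssim\sqrt n\log^2n .
$$

*Proof.* For the first claim, apply Theorem 2.2 with $\ell_t(u)=u-\mu_t$, and then (2). For the second, use Theorem 2.1 and $\mathcal F-f^*\subseteq2\mathcal F$. $\square$

The gap also shows up in estimation error. Suppose we observe $Y_t=\phi^*(z_t)+\epsilon_t$, with $\phi^*$ in a known class $\mathcal G$. A design is *adaptive* if $z_t$ may depend on $Y_1,\dots,Y_{t-1}$. For a least squares estimator $\hat\phi$ over $\mathcal G$, let

$$
\mathrm{Err}(\mathcal G)=\mathbb E\sum_{t=1}^n\big(\hat\phi(z_t)-\phi^*(z_t)\big)^2 .
$$

**Theorem 2.4.** *Let $\ell(u)=(u-\frac12)_+$. For all sufficiently large $n$, there is a convex symmetric class $\mathcal F$ of $[-1,1]$-valued functions such that:*

1. *$\mathrm{Err}(\mathcal F)\lesssim n^{1/3}\log^2n$ for every $\phi^*\in\mathcal F$ and every adaptive design.*
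2. *$\mathrm{Err}(\ell\circ\mathcal F)\lesssim n^{1/3}$ for every $\phi^*\in\ell\circ\mathcal F$ and every fixed design.*
3. *$\mathrm{Err}(\ell\circ\mathcal F)\gtrsim n^{1/2}$ for $\phi^*=0$ and some adaptive design.*

## 3. Proofs of the Lower Bounds

### 3.1. The Construction

Fix integers $1\le W\le m\le n$ and a number $\delta\in[1/W,1/8]$. Let $\mathcal X=\bigcup_{i=0}^m\{\pm1\}^i$ be the set of nodes of a binary tree, with root $\varnothing$. Write $\pi v$ for the parent of $v$. Each node counts as its own ancestor. Define a linear operator $P$ by

$$
(Ph)(\varnothing)=h(\varnothing),\qquad(Ph)(v)=\Big(1-\frac1W\Big)(Ph)(\pi v)+\frac{h(v)}W .
$$

Thus $(Ph)(v)$ is an average of $h$ over the ancestors of $v$, in which each non-root ancestor has weight at most $1/W$.

For a signed measure $\nu$ on the leaves, let $h_\nu(v)$ be the mass of the leaves below $v$. Set

$$
g_\nu=Ph_\nu,\qquad f_\nu=\tfrac12(g_\nu+\delta h_\nu),\qquad\mathcal F=\{f_\nu:\|\nu\|_1\le1\}.
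$$

This class is convex, symmetric and $[-1,1]$-valued. The function $g_\nu$ is the mask and $\delta h_\nu$ is the signal.

We first verify (4). The indicators of root-to-leaf paths have VC dimension at most one, so their $L_2$ covering numbers are $O(\alpha^{-2})$ under every probability measure. Their symmetric convex hull $\{h_\nu\}$ therefore has entropy $O(1/\alpha)$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.6.9). The operator $M=\frac12(P+\delta I)$ is a sub-Markov kernel, so $\|Mh\|_{L_2(\rho)}\le\|h\|_{L_2(\rho M)}$. This gives (4).

**Lemma 3.1.** *There is a tree $\mathbf z$, constant on each of at most $m+1$ deterministic blocks of rounds, such that for both maps $\ell$ in Theorem 2.1,*

$$
\mathcal O_n^\eta(\ell\circ\mathcal F,\mathbf z)\ge\tfrac18\delta\sqrt{nm}-\tfrac14\eta n\delta^2 .
$$

*Proof.* Let $r=\lfloor n/m\rfloor\ge n/(2m)$, and start at the root. At node $v$, query the child $(v,+1)$ for $r$ rounds, and let $S$ be the sum of their signs. Move to $(v,+1)$ if $S>0$, and to $(v,-1)$ otherwise. After reaching a leaf, spend the remaining rounds querying the root.

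Let $\nu$ be the point mass at that leaf. Then $f_\nu=(1+\delta)/2$ at its ancestors, and $f_\nu=(1-1/W)/2$ at the other queried nodes. Hence $\ell\circ f_\nu$ equals $\delta/2$ on blocks with $S>0$, and lies in $[-\delta/2,0]$ on blocks with $S\le0$.

Each of the $m$ blocks contributes at least $\frac\delta2\mathbb ES_+\ge\frac\delta4\sqrt{r/2}$ to the linear term. The remaining rounds contribute zero in expectation. The total penalty is at most $\eta n\delta^2/4$. $\square$

The main work is to show that no tree uncovers the signal in $\mathcal F$ itself.

**Proposition 3.2.** *We have $\mathcal O_n^\eta(\mathcal F)\lesssim DL^2$, where*

$$
D=n^{1/3}\Big(\frac mW+W\delta^2\Big)^{2/3}+\min\big\{n\delta^2,\ n^{1/3}(m\delta^2)^{2/3}\big\}.
$$

*Proof of Theorem 2.1.* Take $m=n$, $W=\lceil n^{3/4}\rceil$ and $\delta=n^{-1/4}$. Then $D\lesssim\sqrt n$, while Lemma 3.1 gives $\frac18n^{3/4}-\frac\eta4\sqrt n$. $\square$

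*Proof of Theorem 2.4.* Take $m=W=\lfloor\sqrt n\rfloor$ and $\delta=\frac14n^{-1/4}$, so that $D\lesssim n^{1/3}$. For $\Delta=\hat\phi-\phi^*$, optimality of least squares gives

$$
\sum_t\Delta(z_t)^2\le\sum_t\big[4\epsilon_t\Delta(z_t)-\Delta(z_t)^2\big].
$$

In Part 1 we have $\Delta\in2\mathcal F$, so the expectation is at most $8\mathcal O_n^{1/2}(\mathcal F)$. Proposition 3.2 then applies.

For Part 2, use Lemma 6 of Liang et al. (2015). On a fixed design, it bounds the offset complexity by a constant times $H(\gamma)+\sqrt n\int_0^\gamma\sqrt{H(\alpha)}\,d\alpha$, where $H$ is the empirical $L_2$ entropy. The class $\ell\circ\mathcal F-\phi^*$ inherits (4), so $\gamma=n^{-1/3}$ gives the claim.

For Part 3, use the tree of Lemma 3.1. When $\phi^*=0$, the estimator maximizes $\sum_t[\epsilon_t\phi(z_t)-\frac12\phi(z_t)^2]$. The lemma with $\eta=1/2$ gives $\mathbb E\sum_t\epsilon_t\hat\phi(z_t)\gtrsim\sqrt n$. Cauchy–Schwarz over the blocks bounds the same expectation by $\sqrt{(m+1)\,\mathrm{Err}(\ell\circ\mathcal F)}$. Hence $\mathrm{Err}(\ell\circ\mathcal F)\gtrsim n/m\ge\sqrt n$. $\square$

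### 3.2. Proof of Proposition 3.2

We need two lemmas, proved in Appendix A. The first says that few nodes carry a large signal and a small mask. A *segment* is a set of consecutive nodes on a root-to-leaf path. We drop the subscript $\nu$, and write $|\nu|(v)$ for the total variation mass below $v$.

**Lemma 3.3.** *Let $\|\nu\|_1\le1$, $0<s\le1$ and $U_s=\{v:|\nu|(v)\ge s\}$.*

*(a) The set $U_s$ has at most $(m+1)/s$ nodes. It can be partitioned into at most $6/s$ segments, on each of which $h$ oscillates by at most $s/4$.*

*(b) For $0\le\tau\le s/2$, at most $\frac6s\big(1+\frac{8W\tau}s\big)$ nodes satisfy both $|h|\ge s$ and $|g|\le\tau$.*

The second says that the masks have small sequential covers.

**Lemma 3.4.** *Consider all functions $g_\nu+e$, where $\|\nu\|_1\le1$, $\|e\|_\infty\le1$ and $e$ is supported on at most $N$ nodes. On any tree of depth $n$, and for $1/n\le\beta\le1$, they have a $\beta$-cover $V$ with $\log|V|\lesssim L\big(\frac m{W\beta}+N\big)$.*

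We may assume $D\le n$, since $\mathcal O_n^\eta(\mathcal F)\le n$. Fix a tree $\mathbf z$ and put

$$
\alpha=\sqrt{D/n},\qquad\phi=2f_\nu=g+\delta h,\qquad\psi=|\phi|+\alpha,\qquad Q=\sum_t\psi(z_t)^2 .
$$

**Step 1: cancellation is rare.** Let $Z=\{v:\delta|h(v)|>\max(\alpha,|\phi(v)|)\}$. On $Z$ we have $|g|\le2\delta|h|$.

Split $Z$ according to $s\le|h|<2s$, where $s=2^i\alpha/\delta$ and $i\ge0$. Apply Lemma 3.3(b) with $\tau=4\delta s\le s/2$. Since $W\delta\ge1$, each part has $O(W\delta/s)$ nodes. Summing over $i$,

$$
|Z|\lesssim W\delta^2/\alpha=W\delta^2\sqrt{n/D}\le D .
$$

Write $\phi=\tilde g+\tilde h$, where $\tilde g=g+\delta h\mathbf 1_Z$ and $\tilde h=\delta h\mathbf 1_{Z^c}$. Outside $Z$ we have $\delta|h|\le\psi$ and $|g|\le2\psi$. Thus $|\tilde g|\le2\psi$ everywhere.

Since $Q\le2\sum_t\phi(z_t)^2+2D$, it suffices to bound each of the following by $O(DL^2)$:

$$
\mathrm I=\mathbb E\sup_\nu\Big[\sum_t\epsilon_t\tilde g(z_t)-\frac\eta8Q\Big],\qquad
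\mathrm{II}=\mathbb E\sup_\nu\Big[\sum_t\epsilon_t\tilde h(z_t)-\frac\eta8Q\Big].
$$

**Step 2: the mask.** We have $Q\ge\frac14\sum_t\tilde g(z_t)^2$. Apply Lemma 1.1 with offset $\eta/32$, $\alpha_0=\alpha$ and $\alpha_J\in[1/n,2/n)$. The definition of $D$ gives $m/(W\alpha)\le D$, so Lemma 3.4 allows $H_j\lesssim2^jDL$. Hence

$$
\mathrm I\lesssim DL+D+\sum_{j\ge1}2^{-j/2}D\sqrt L+1\lesssim DL .
$$

**Step 3: the signal.** Let $r_v$ be the number of rounds that query $v$, and let $\theta_v$ be the sum of their signs. Set $\Gamma=\max_{v:\,r_v>0}|\theta_v|/\sqrt{r_v}$.

For fixed $i,r\le n$, consider the sum of the signs in the first $r$ visits to the $i$-th distinct node queried. This is a martingale with at most $r$ nonzero increments, each equal to $\pm1$. A union bound gives $\mathbb P(\Gamma>x)\le2n^2e^{-x^2/2}$, so $\mathbb E\Gamma^2\lesssim L$. Moreover,

$$
\sum_t\epsilon_t\tilde h(z_t)\le\Gamma\cdot\delta\sum_{v\notin Z}\sqrt{r_v}\,|h(v)| .\tag{5}
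$$

We bound the quantity multiplying $\Gamma$ deterministically. Nodes with $|h|<1/n$ contribute at most $1$ to it. Divide the other nodes outside $Z$ into groups $S$ on which $s\le|h|<2s$ and $\tau\le\psi<2\tau$, with $s$ and $\tau$ powers of two. Since $n^{-1/2}\le\psi\le3$, there are $O(L^2)$ groups.

Write $r(S)=\sum_{v\in S}r_v$. By Cauchy–Schwarz, the group $S$ contributes at most $2\delta s\sqrt{|S|\,r(S)}$. Also $\sum_S\tau\,r(S)\le\sum_t\psi(z_t)\le\sqrt{nQ}$, so

$$
\sum_S\sqrt{\tau\,r(S)}\lesssim L\,(nQ)^{1/4}.\tag{6}
$$

*Groups with $\tau\le s/8$.* Here $|g|\le4\tau\le s/2$. In a nonempty group $\delta s<2\tau$, so $W\tau/s\ge1/2$. Lemma 3.3(b) therefore gives $|S|\lesssim W\tau/s^2$. By (6), these groups together contribute at most a constant times

$$
\delta\sqrt W\,L\,(nQ)^{1/4}\le LD^{3/4}Q^{1/4}.
$$

*Groups with $\tau>s/8$.* Lemma 3.3(a) gives $|S|\lesssim m\tau/s^2$, so these groups contribute $O(\delta\sqrt m\,L(nQ)^{1/4})$. They also satisfy $|h|\le16\psi$, so they contribute at most $16\delta\sqrt{nQ}$. By the definition of $D$, the smaller of these bounds is $O(LD^{3/4}Q^{1/4}+\sqrt{DQ})$.

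Thus (5) is at most a constant times $\Gamma(1+LD^{3/4}Q^{1/4}+\sqrt{DQ})$. Young's inequality now gives

$$
\mathrm{II}\lesssim\mathbb E\big[\Gamma+(\Gamma L)^{4/3}D+\Gamma^2D\big]\lesssim DL^2 .\qquad\square
$$

## 4. Proof of the Upper Bound

Let $\mathcal F$ be as in Theorem 2.2, and set

$$
B=\max\{1,\mathcal O_n^\eta(\mathcal F)\},\qquad T=n^{1/4}B .
$$

We bound $\mathrm{fat}_\delta(\mathcal F)$ in terms of $T$, and then apply chaining. All martingales below live on finite probability spaces, and their initial $\sigma$-algebra may be nontrivial.

### 4.1. Masks and Signals

The following two lemmas are proved in Appendix B. The first is obtained by running $k$ independent copies of a martingale and averaging them with random signs.

**Lemma 4.1.** *Let $0=u_0,u_1,\dots,u_w$ be a martingale with values in $2\mathcal F$. Suppose that $\|u_w\|_\infty\le a$ almost surely, and that $\mathbb Eu_w(x)^2\le b^2$ for every $x$. Then, for every integer $1\le k\le n/w$,*

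$$
\frac1{\sqrt w}\sum_{t=1}^w\mathbb E\|u_t-u_{t-1}\|_\infty\lesssim B\sqrt{\frac kn}+a\sqrt{\frac Bk}+b\sqrt B .
$$

The parameter $b$ measures interference between the copies. The second lemma makes it small.

**Lemma 4.2.** *Suppose that $b\ge1/n$, $\mathrm{fat}_\delta(\mathcal F)\ge4m$ and $m\ge4L(\mathrm{fat}_b(\mathcal F)+1)$. Then there is an $\mathcal F$-valued martingale $f_0,\dots,f_m$ such that:*

- *$f_t-f_{t-1}=\xi_t\Delta_t$, where $\Delta_t$ is predictable, $\|\Delta_t\|_\infty\ge\delta/2$, and $\xi_t$ is a conditionally fair sign;*
- *$\operatorname{Var}f_m(x)\le18b^2$ for every $x$.*

We apply Lemma 4.1 twice: once to limit how fast the mask can move, and once to the signal in a window where the mask moves little.

**Proposition 4.3.** *Assume the hypotheses of Lemma 4.2, and let $n^{1/4}\le m\le n$. Then:*

*(a) $\delta\sqrt{nm}\lesssim T+b\sqrt{nT}$.*

*(b) If also $m\le n^{1/4}T/2$, then $\delta\sqrt{nm}\lesssim T+b\sqrt{nB}$.*

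*Proof.* Take the martingale of Lemma 4.2. Every martingale used below is a predictable $\{0,1\}$-transform of it, possibly observed at a subset of times. By orthogonality of increments, each has second moment at most $18b^2$ at every $x$.

For (b), apply Lemma 4.1 to $f_t-f_0$ with $a=2$ and $k=\lceil\sqrt n/B\rceil$. The assumptions on $m$ ensure that $k\le n/m$. We obtain

$$
\delta\sqrt{nm}\lesssim B\sqrt k+\sqrt{nB/k}+b\sqrt{nB}\lesssim T+b\sqrt{nB}.
$$

For (a), let $K=\lfloor n^{1/4}\rfloor$ and $w=\lfloor m/K\rfloor\ge m/(2K)$. Define

$$
\bar a=\frac1K\sum_{j=1}^K\mathbb E\|f_{jw}-f_{(j-1)w}\|_\infty\le2 .
$$

Apply Lemma 4.1 to $(f_{jw}-f_0)_{j\le K}$ with $a=2$ and $k=K$. This gives

$$
\bar a\lesssim\frac B{\sqrt n}+\frac{\sqrt B}K+b\sqrt{\frac BK}.\tag{7}
$$

Choose a window $(s,s+w]$ with $\mathbb E\|f_{s+w}-f_s\|_\infty\le\bar a$. Within it, stop just before the first step at which either possible next value lies farther than $4\bar a$ from $f_s$. This rule is predictable.

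When the rule stops, the unstopped martingale takes such a value with conditional probability at least $1/2$. By Doob's inequality, the probability of stopping is therefore at most

$$
2\,\mathbb P\Big(\max_{s<t\le s+w}\|f_t-f_s\|_\infty>4\bar a\Big)\le\frac12 .
$$

The stopped version of $f_t-f_s$ has norm at most $4\bar a$, and its expected total variation is at least $w\delta/4$. Apply Lemma 4.1 to it with $k=K\le n/w$, and multiply by $\sqrt{nK}$:

$$
\delta\sqrt{nm}\lesssim BK+\bar a\sqrt{nB}+b\sqrt{nBK}.
$$

Since $BK\le T$, only the middle term remains to be bounded. If $B\ge\sqrt n$, it is at most $2\sqrt{nB}\le2T$. If $B<\sqrt n$, then (7) bounds it by a constant times

$$
B^{3/2}+\frac{B\sqrt n}K+bB\sqrt{\frac nK}\lesssim T+b\sqrt{nT}.\qquad\square
$$

### 4.2. Proof of Theorem 2.2

We first show that $\mathcal O_n^\eta(\ell\circ\mathcal F)\lesssim TL^3$. The left side is at most $n$, because $|\ell(f)-\ell(0)|\le1$ and the terms $\epsilon_t\ell(0)$ have mean zero. We may therefore assume that $n$ is large and that $TL^3\le cn$ for a small constant $c$.

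**Coarse scales.** Let $\beta_j=3n^{j/8}\sqrt{T/n}$ and $d_j=\mathrm{fat}_{\beta_j}(\mathcal F)$. Since $T\ge n^{1/4}$, we have $\beta_3\ge3$, so $d_3=0$.

For $j=2,1,0$ in turn, take

$$
\delta=\beta_j,\qquad b=\beta_{j+1},\qquad m=\lceil C_1T+4L(d_{j+1}+1)\rceil,
$$

with $C_1$ a large constant. Inductively $m\lesssim TL^2$, so the size conditions of Proposition 4.3(b) hold.

Note that $b\sqrt{nB}=\delta\sqrt{nT}\ge T$. If $d_j\ge4m$, the proposition would give $m\lesssim T$, contradicting the choice of $C_1$. Hence $d_j\lesssim T+Ld_{j+1}$, and so

$$
d_0\lesssim TL^2 .
$$

**Fine scales.** Let $C_2$ be a large constant and put $\delta_*=2\sqrt{C_2}\,T/n$. For $\delta_*\le\delta\le\beta_0$, take

$$
b=\beta_0,\qquad m=\Big\lceil T+4L(d_0+1)+\frac{C_2T^2}{n\delta^2}\Big\rceil .
$$

For $c$ small enough, $m\le n$ and $\delta_*\le\beta_0\le1$. If $\mathrm{fat}_\delta(\mathcal F)\ge4m$, Proposition 4.3(a) would give $\sqrt{C_2}\,T\le\delta\sqrt{nm}\lesssim T$, contradicting the choice of $C_2$. Therefore

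$$
\mathrm{fat}_\delta(\mathcal F)\lesssim TL^3+\frac{T^2}{n\delta^2}\qquad(\delta_*\le\delta\le\beta_0).
$$

**Chaining.** Applying the maps $\ell_t$ to a cover of $\{f(\mathbf z)\}$ gives a cover of the composed family at the same scale. Use (3) and Lemma 1.1, with $\alpha_0=\beta_0$ and $\alpha_J\in[\delta_*,2\delta_*)$. Then

$$
J\lesssim L,\qquad H_0\lesssim TL^3,\qquad H_j\lesssim TL^4+4^jTL .
$$

It follows that

$$
\mathcal O_n^\eta(\ell\circ\mathcal F)\lesssim TL^3+T+\sum_{j=1}^J\big(2^{-j}TL^2+T\sqrt L\big)+T\lesssim TL^3 .\tag{8}
$$

**Very small classes.** It remains to replace $B$ by $\mathcal O_n^\eta(\mathcal F)$. Let $\kappa=\sqrt n\sup_f\|f\|_\infty$. The case $\kappa=0$ is trivial.

By convexity and symmetry, there is a point at which $\mathcal F$ takes every value $\lambda$ with $|\lambda|\le\kappa/(2\sqrt n)$. Querying this point $n$ times gives

$$
\mathcal O_n^\eta(\mathcal F)\ge\sup_{0\le\lambda\le\kappa/(2\sqrt n)}\big(\lambda\sqrt{n/2}-\eta n\lambda^2\big)\gtrsim\min\{\kappa,1\}.
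$$

This settles the case $\kappa\ge1$. If $\kappa<1$, set $\mathcal F'=\mathcal F/\kappa$ and $\ell'(u)=(\ell(\kappa u)-\ell(0))/\kappa$. Both $\mathcal F'$ and $\ell'\circ\mathcal F'$ are bounded by $n^{-1/2}$. Dropping and reinserting the penalty gives

$$
\mathcal O_n^\eta(\ell\circ\mathcal F)\le\kappa\big(\mathcal O_n^\eta(\ell'\circ\mathcal F')+\eta\big),\qquad
\kappa\,\mathcal O_n^\eta(\mathcal F')\le\mathcal O_n^\eta(\mathcal F)+\eta\kappa^2 .
$$

Apply (8) to $\mathcal F'$ and use $\kappa\lesssim\mathcal O_n^\eta(\mathcal F)$. Every step applies unchanged to predictable maps $\ell_t$. $\square$

## 5. Discussion

For bounded convex symmetric classes and a fixed offset, the worst-case contraction factor of (1) is $n^{1/4+o(1)}$. Convexity, symmetry and small metric entropy therefore do not give a sequential analogue of the offset contraction theorem of Block et al. (2026). The failure already occurs for a translation, so the centering tree of Rakhlin & Sridharan (2014) is essential even for such classes.

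We have not determined the logarithmic factors. Theorem 2.2 does not give an upper bound on a fixed tree. Our lower bound does not apply when both sides are maximized over centering trees, since the centered complexity of our class is large. Finally, Theorem 2.4 concerns least squares rather than minimax estimation, and we do not know whether its gap of $n^{1/6}$ is the largest possible.

## A. Lemmas for the Lower Bound

*Proof of Lemma 3.3.* (a) Each depth contains at most $1/s$ nodes of $U_s$. The set $U_s$ is closed under taking ancestors, and it has at most $1/s$ terminal nodes. Cut the edges below every node with two children in $U_s$. This leaves at most $2/s$ segments.

Along a remaining edge, $h$ changes by the mass of a subtree hanging off $U_s$. These subtrees are disjoint, so the total variation of $h$ over all segments is at most $1$. Cut each segment again whenever the accumulated variation exceeds $s/4$. This adds at most $4/s$ segments.

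(b) Consider a segment from (a) that contains a node with $|h|\ge s$. By symmetry we may assume $h\ge3s/4$ on the whole segment. As we descend it, $g$ increases by at least $s/(4W)$ per step while $g\le s/2$. Once $g>s/2$, it stays above $s/2$. Hence $g$ lies in $[-\tau,\tau]$ at no more than $1+8W\tau/s$ nodes of the segment. $\square$

*Proof of Lemma 3.4.* A *program* maintains two functions $\hat h$ and $\hat e$ on $\mathcal X$, both initially zero. It is a list of instructions, each carrying a round $t$ and a value $c\in\frac\beta8\mathbb Z\cap[-2,2]$. An instruction has one of two forms:

- set $\hat h=c$ on the ancestors of $z_t$ whose depths lie in $[i,j]$;
- set $\hat e(z_t)=c$.

In round $t$, the program executes that round's instructions and outputs $(P\hat h)(z_t)+\hat e(z_t)$. The output depends only on $z_1,\dots,z_t$, so each program defines a real tree. There are $n^{O(1)}$ possible instructions. It therefore suffices to approximate each $g_\nu+e$, on each path, using $O(m/(W\beta)+N)$ instructions.

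Take the partition of Lemma 3.3(a) with $s=\beta/4$. Let $h'$ vanish outside $U_s$. On each segment, let $h'$ be a grid value within $s/2$ of $h$. Then $\|h-h'\|_\infty\le\beta/4$ and $|h'(v)|\le2|\nu|(v)$. In particular,

$$
\sum_v|h'(v)|\le2(m+1).
$$

We maintain a set $Y$, closed under taking ancestors, such that $\hat h=h'\mathbf 1_Y$. In the first round, one instruction puts the root in $Y$. In round $t$, let $I_t$ be the segment of ancestors of $z_t$ that lie outside $Y$. If $\sum_{v\in I_t}|h'(v)|>W\beta/4$, add $I_t$ to $Y$, using one instruction for each segment of the partition that meets $I_t$.

Non-root ancestors have weight at most $1/W$ under $P$. So, whether or not $I_t$ is added,

$$
|(P\hat h)(z_t)-(Ph')(z_t)|\le\beta/4 .
$$

The added segments are disjoint, so there are at most $8(m+1)/(W\beta)$ of them. The top node of an intersection of two segments is the top node of one of them. Hence the number of instructions spent on additions is at most $8(m+1)/(W\beta)+24/\beta$.

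Finally, at the first visit to each node in the support of $e$, set $\hat e$ to the nearest grid value. This takes at most $N$ instructions. The output is then within $\beta/4+\beta/4+\beta/16\le\beta$ of $(g_\nu+e)(z_t)$ in every round. $\square$

## B. Lemmas for the Upper Bound

*Proof of Lemma 4.1.* Write $\Sigma=\sum_t\mathbb E\|u_t-u_{t-1}\|_\infty$.

We first drive the martingale by independent fair signs $\xi_t$. Given the current atom of the filtration, draw two independent successor atoms from the conditional law. Label them $+$ and $-$, and choose a point $x_t$, so that the corresponding values satisfy

$$
u_t^+(x_t)-u_t^-(x_t)\ge\tfrac12\|u_t^+-u_t^-\|_\infty .
$$

Then move to the atom labelled $\xi_t$. This preserves the law of the martingale. By the martingale property and Jensen's inequality,

$$
\mathbb E\,\xi_tu_w(x_t)=\tfrac12\mathbb E\big[u_t^+(x_t)-u_t^-(x_t)\big]\ge\tfrac14\mathbb E\|u_t-u_{t-1}\|_\infty .\tag{9}
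$$

Now run $k$ copies of this procedure, one after another. Let $r=\lfloor n/(kw)\rfloor\ge n/(2kw)$, and draw independent fair signs $s_1,\dots,s_k$. At step $t$ of copy $i$, query its point $x_{it}$ for $r$ rounds, and let $S_{it}$ be the sum of their signs. Set $\xi_{it}=s_i\operatorname{sign}(S_{it})$, breaking a tie by the first sign of the block. Spend any remaining rounds at a fixed point.

The $s_i$ and the successor pairs can be drawn in advance, and conditionally on them the queries form a tree. The variables $s_i$, $\xi_{it}$ and $|S_{it}|$ are mutually independent. Let $u^i$ be the terminal value of copy $i$. For $0<\lambda\le1$, convexity and symmetry give

$$
f=\frac\lambda{2k}\sum_{i=1}^ks_iu^i\in\mathcal F .
$$

Consider the linear term. Correlations between $u^i$ and the rounds outside copy $i$ vanish on averaging over the $s_i$. Within copy $i$ we have $s_iS_{it}=|S_{it}|\xi_{it}$. By (9) and Khintchine's inequality, the expected linear term is at least $\lambda A_1$, where

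$$
A_1=\frac\Sigma{16}\sqrt{\frac n{kw}} .
$$

In the penalty, cross terms again vanish on averaging over the $s_i$. The function $u^i$ is bounded by $a$ on its own rounds, of which there are at most $n/k$. It is independent of the point queried in every other round, so its second moment there is at most $b^2$. Thus the expected penalty is at most $\lambda^2A_2$, where

$$
A_2=\frac{\eta n}{4k}\Big(\frac{a^2}k+b^2\Big).
$$

We conclude that $\lambda A_1-\lambda^2A_2\le B$ for all $\lambda\in(0,1]$. Taking $\lambda=\min\{1,\sqrt{B/A_2}\}$ gives $A_1\le2B+2\sqrt{BA_2}$, which is the claim. $\square$

*Proof of Lemma 4.2.* Fix a $\delta$-shattered tree of depth $4m$, with a witnessing function $f_\sigma$ at each leaf $\sigma$. Put $d=\mathrm{fat}_b(\mathcal F)$ and $p=n^{-2}\le b^2$.

*Finding a good set of leaves.* Start with the set $G$ of all leaves. For a point $x$, let $q_-$ be the smallest value such that at least a fraction $p$ of $G$ has $f_\sigma(x)\le q_-$. Let $q_+$ be the largest value such that at least a fraction $p$ has $f_\sigma(x)\ge q_+$.

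Suppose that $q_+-q_-\ge b$ for some $x$. Then one of these two subsets has strictly smaller $\mathrm{fat}_b$ than $G$, since otherwise their shattered trees could be joined at $x$. Replace $G$ by that subset and repeat.

The process stops after at most $d$ steps, with $|G|\ge p^d2^{4m}$. For every $x$, all but a fraction $2p$ of $G$ then satisfy $|f_\sigma(x)-q_-|\le b$. Hence

$$
\frac1{|G|}\sum_{\sigma\in G}(f_\sigma(x)-q_-)^2\le b^2+8p\le9b^2 .\tag{10}
$$

*Filling it with shattered trees.* An *embedded tree* of depth $0$ is a single leaf. An embedded tree of depth $i$ is the union of two embedded trees of depth $i-1$ lying below different children of one node.

In a binary tree of depth $M$, a set of leaves containing no embedded tree of depth $m$ has at most $\sum_{i<m}\binom Mi$ elements. This follows by induction, because at most one child of the root can contain an embedded tree of depth $m-1$. For $M=4m$, Hoeffding's inequality and $m\ge4L(d+1)$ bound this sum by

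$$
2^{4m}e^{-m/2}\le|G|/2 .
$$

We can therefore remove disjoint embedded trees of depth $m$ from $G$ until they cover at least half of it. Choose one of them uniformly, and then a uniform leaf $\sigma$ in it. The leaf is uniform on their union, so (10) gives $\operatorname{Var}f_\sigma(x)\le18b^2$ for every $x$.

Let $f_t$ be the conditional mean of $f_\sigma$ given the chosen embedded tree and the first $t$ turns within it. Convexity gives $f_t\in\mathcal F$, and each turn is a fair sign. At each branching node, the functions on the two sides are separated by at least $\delta$ at that node's label. Thus $\|\Delta_t\|_\infty\ge\delta/2$. $\square$

## C. Proof of Lemma 1.1

For $\mathbf a\in\mathcal A$ and a given path, choose an approximant $\mathbf v^j$ from each cover. Then $a_t^2\ge\frac12(v_t^0)^2-\alpha_0^2$.

Every real tree $\mathbf v$ satisfies $\mathbb E\exp\big(\eta\sum_t[\epsilon_tv_t-\frac\eta2v_t^2]\big)\le1$. So the expected maximum of $\sum_t[\epsilon_tv_t^0-\frac\eta2(v_t^0)^2]$ over the first cover is at most $H_0/\eta$.

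For $j\ge1$, clip $\mathbf v^j-\mathbf v^{j-1}$ to $[-3\alpha_j,3\alpha_j]$. This does not change it on the given path. There are at most $e^{H_{j-1}+H_j}$ clipped trees, so the sub-Gaussian maximal inequality bounds their expected maximal correlation with $\epsilon$ by $3\alpha_j\sqrt{2n(H_{j-1}+H_j)}$.

Finally, $\sum_t\epsilon_t(a_t-v_t^J)\le n\alpha_J$. Summing these bounds proves the lemma. $\square$
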